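\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}

\begin{document}

\title{Distributed average tracking for signals with general linear dynamics: a short proof by routing the inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the average tracking theorem of Zhao, Duan and Li. The theorem concerns $N$ signals with common stabilizable linear dynamics and unknown continuous inputs of norm at most $f_0$, whose average is tracked by zero-initialized filters with static gains on a connected undirected graph. We route the inputs along a spanning tree, after which every edge cancels its own load by a one-line inequality. The same argument lowers the required nonlinear coupling strength from $(N-1)f_0$ to $Nf_0/2$, the best graph-independent value for even $N$. It also yields the ultimate boundedness of the adaptive version of the filter. A smaller residual set claimed for that version is shown by an example not to attract the error in general, and the claimed bound is proved in mean square instead.
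\end{abstract}

\section{Introduction}
In distributed average tracking, each agent of a network observes one time-varying signal and must follow the average of all the signals while communicating only with its neighbors. Linear algorithms for this task go back to \cite{Spanos} and \cite{Freeman}. Exact tracking of signals with bounded derivatives was obtained in \cite{Chen} by placing a signum function on each edge, and a survey is given in \cite{Kia}. Zhao, Duan and Li \cite{ZDL} treated signals with general linear dynamics and unknown inputs of norm at most $f_0$. Their main result, \cite[Theorem 1]{ZDL}, says that a continuous filter with a shrinking boundary layer tracks the average asymptotically on a connected undirected graph, provided its coupling strengths satisfy $c_1\geq 1/(2\lambda_2)$ and $c_2\geq (N-1)f_0$.

The obstacle in proving this is that the inputs act at the nodes, while the terms that must dominate them act on the edges. In \cite{ZDL} and in the later version \cite{ZLLD}, the two are compared inside the derivative of a Lyapunov function, through a chain of estimates over all pairs of agents. Related problems have been handled by an inequality involving the sparsest cut of the graph \cite{Cor1}, \cite{Cor2}, and, for integrators, by moving the inputs to the edges with the generalized inverse of the Laplacian \cite{George}, \cite{Gudeta}. The latter is the closest precedent for what is done here.

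In this note the obstacle is removed before any Lyapunov function is introduced. Each node sends an equal share of its input to every other node, and we count the shares that cross an edge. This has three consequences. First, \cite[Theorem 1]{ZDL} reduces to one inequality on a single edge and the usual computation for linear consensus. Second, the count gives the weaker condition $c_2\geq Nf_0/2$ with no extra work. Third, the same inequalities prove the ultimate boundedness and statement 1) of the adaptive result \cite[Theorem 2]{ZDL}. Statement 2) of that result is false in general; we give a counterexample and a mean-square substitute.

The tools themselves are known. The filters, the Lyapunov functions and the boundary-layer estimate come from \cite{ZDL}, and the Riccati design is standard \cite{Zhang}. Pairing node and edge variables is the passivity method of \cite{Arcak}. Flows that balance node data appear in \cite{Burger} and, as the dual of total variation, in \cite{BenAmeur}. Counting paths through an edge is familiar from Markov chains \cite{Sinclair} and from synchronization \cite{Belykh}. Our contribution is to use this count to shorten the proof of the tracking theorem.

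\emph{Notations}: We write $\|\cdot\|$ for the Euclidean norm, and $\lambda_{\min}(\cdot)$, $\lambda_{\max}(\cdot)$ for the extreme eigenvalues of a symmetric matrix. A symmetric positive definite matrix is indicated by $P>0$. The averages of vectors $r_1,\dots,r_N$ and $f_1,\dots,f_N$ are $\bar r$ and $\bar f$.

\section{Preliminaries}

\subsection{Graph Theory}
Let $\mathcal{G}$ be a fixed simple undirected graph with nodes $1,\dots,N$, where $N\geq2$, edge set $\mathcal{E}$ and neighbor sets $\mathcal{N}_i$. A sum $\sum_{\mathcal{E}}$ counts each edge $\{i,j\}$ once. The Laplacian $L$ is the symmetric matrix with $y^TLy=\sum_{\mathcal{E}}(y_i-y_j)^2$, and $\lambda_2$ is its second smallest eigenvalue.

\begin{assumption}\label{ass}
Any two nodes of $\mathcal{G}$ are joined by a path.
\end{assumption}

The only fact quoted from graph theory is the Rayleigh characterization of $\lambda_2$, applied to each coordinate.

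\begin{lemma}\label{rayleigh}\cite{Godsil}
Under Assumption \ref{ass}, $\lambda_2>0$, and any $y_1,\dots,y_N\in R^p$ with sum zero satisfy $\lambda_2\sum_i\|y_i\|^2\leq\sum_{\mathcal{E}}\|y_i-y_j\|^2$.
\end{lemma}

\subsection{Flows}
A \emph{flow} is a family of vectors $w_{ij}=-w_{ji}\in R^p$ indexed by ordered pairs of adjacent nodes. Grouping the two terms that belong to each edge gives, for any flow and any $y_i\in R^p$,
\begin{equation}\label{parts}
\sum_{i}\sum_{j\in\mathcal{N}_i}w_{ij}=0,\qquad
\sum_{i}y_i^T\sum_{j\in\mathcal{N}_i}w_{ij}=\sum_{\mathcal{E}}(y_i-y_j)^Tw_{ij}.
\end{equation}

\section{Distributed average tracking with static coupling strengths}

As in \cite{ZDL}, the reference signals $r_i(t)\in R^n$ obey
\begin{equation}\label{signals}
\dot r_i=Ar_i+Bf_i(t),\qquad \|f_i(t)\|\leq f_0,
\end{equation}
where $f_0>0$ and the inputs $f_i(t)\in R^p$ are continuous. Agent $i$ runs the filter
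\begin{equation}\label{filter}
\dot s_i=As_i+B\sum_{j\in\mathcal{N}_i}\big[c_1z_{ij}+c_2h(z_{ij})\big],\qquad x_i=s_i+r_i,\qquad s_i(0)=0,
\end{equation}
where, for constants $\varepsilon,\varphi>0$,
\begin{equation*}
z_{ij}=K(x_i-x_j),\qquad h(z)=\frac{z}{\|z\|+\varepsilon e^{-\varphi t}}.
\end{equation*}
The tracking errors are $\xi_i=x_i-\bar r$, and $\xi$ denotes the vector obtained by stacking them. The inputs enter $\dot\xi_i$ through $f_i-\bar f$. The next lemma moves these terms to the edges.

\begin{lemma}\label{routing}
Under Assumption \ref{ass}, for any $f_1,\dots,f_N\in R^p$ of norm at most $f_0$ there is a flow $g$ such that
\begin{equation*}
\sum_{j\in\mathcal{N}_i}g_{ij}=f_i-\bar f\ \text{ at every node},\qquad \|g_{ij}\|\leq\frac{Nf_0}{2}\ \text{ on every edge}.
\end{equation*}
\end{lemma}
\textbf{Proof}: Fix a spanning tree, and let each node $k$ send a parcel $f_k/N$ to every other node along the tree. Let $g_{ij}$ be the sum of the parcels crossing from $i$ to $j$, minus the sum of those crossing from $j$ to $i$. Parcels in transit cancel, so the net outflow at $i$ is $\sum_{k\neq i}(f_i-f_k)/N=f_i-\bar f$. A tree edge with $m$ nodes on one side is crossed by $2m(N-m)\leq N^2/2$ parcels, each of norm at most $f_0/N$. The other edges carry nothing. \hfill$\blacksquare$

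\begin{algorithm}\label{design}
The gains in (\ref{filter}) are chosen in three steps.
\begin{enumerate}
\item For some $Q>0$, take a solution $P>0$ of
\begin{equation}\label{are}
PA+A^TP-PBB^TP+Q=0,
\end{equation}
which exists when $(A,B)$ is stabilizable, and put $K=-B^TP$.
\item Take $c_1\geq 1/(2\lambda_2)$.
\item Take $c_2\geq Nf_0/2$.
\end{enumerate}
\end{algorithm}

Since $N-1\geq N/2$, every design allowed in \cite{ZDL} is allowed here, so the following statement contains \cite[Theorem 1]{ZDL}. Put $\gamma=\lambda_{\min}(Q)/\lambda_{\max}(P)$.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $K$, $c_1$, $c_2$ be given by Algorithm \ref{design}. Then, for all $r_1(0),\dots,r_N(0)$, the solution of (\ref{signals}), (\ref{filter}) exists for all $t\geq0$, and every $x_i(t)-\bar r(t)$ tends to zero exponentially.
\end{theorem}
\textbf{Proof}: Applying Lemma \ref{routing} at each instant, we can write the error equation as
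\begin{equation}\label{error}
\dot\xi_i=A\xi_i+B\sum_{j\in\mathcal{N}_i}w_{ij},
\end{equation}
where $w_{ij}=c_1z_{ij}+c_2h(z_{ij})+g_{ij}$ is a flow because $h$ is odd. Since $z^Th(z)\geq\|z\|-\varepsilon e^{-\varphi t}$ and $\|g_{ij}\|\leq c_2$, every edge satisfies
\begin{equation}\label{edge}
z_{ij}^Tw_{ij}\geq c_1\|z_{ij}\|^2-c_2\varepsilon e^{-\varphi t}.
\end{equation}

By (\ref{parts}) and (\ref{error}), the sum $S=\sum_i\xi_i=\sum_is_i$ solves $\dot S=AS$, $S(0)=0$, so it vanishes. Let $V_1=\sum_i\xi_i^TP\xi_i$. We have $PA+A^TP=K^TK-Q$ and $PB=-K^T$. Hence (\ref{parts}) and Lemma \ref{rayleigh}, both with $y_i=K\xi_i$, give
\begin{align}
\dot V_1&=\sum_i\big(\|K\xi_i\|^2-\xi_i^TQ\xi_i\big)-2\sum_{\mathcal{E}}z_{ij}^Tw_{ij}\nonumber\\
&\leq-\gamma V_1+2\sum_{\mathcal{E}}\Big(\frac{\|z_{ij}\|^2}{2\lambda_2}-z_{ij}^Tw_{ij}\Big).\label{energy}
\end{align}
By (\ref{edge}) and $c_1\geq1/(2\lambda_2)$, it follows that $\dot V_1\leq-\gamma V_1+ae^{-\varphi t}$ with $a=2c_2\varepsilon|\mathcal{E}|$. For $0<\kappa<\min\{\gamma,\varphi\}$, integrating $\frac{d}{dt}(e^{\gamma t}V_1)\leq ae^{(\gamma-\kappa)t}$ yields
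\begin{equation}\label{decay}
V_1(t)\leq V_1(0)e^{-\gamma t}+\frac{a}{\gamma-\kappa}e^{-\kappa t}.
\end{equation}
The vector field is continuous and locally Lipschitz in the state, and (\ref{decay}) rules out a finite escape time. So the solution is global, and $\xi\to0$ exponentially because $P>0$. \hfill$\blacksquare$

\begin{remark}
The proof keeps the conserved sum and the function $V_1$ of \cite{ZDL}. What changes is that the inputs never have to be estimated in $\dot V_1$ as a sum over the network. The passage from nodes to all pairs, to a maximizing node and back to edges, and the recombination with the nonlinear term, occupy \cite[(14)--(17)]{ZDL}. They are replaced by the parcel count and (\ref{edge}). The projected consensus system and its Kronecker-product calculus are not needed either. Unlike the methods of \cite{Cor1}, \cite{Cor2}, \cite{George} and \cite{Gudeta}, the argument requires no sparsest-cut inequality and no bound on a generalized inverse. The tree serves only in the proof, and the agents need not know it.
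\end{remark}

\begin{remark}
The estimate \cite[(14)]{ZDL} invokes $\|F\|\leq f_0$ for the stacked input $F$, although (\ref{signals}) gives only $\|F\|\leq\sqrt Nf_0$. That step can be repaired by estimating node by node. The proof in the arXiv version of \cite{ZLLD} instead carries the factor $\sqrt N$ and takes $c_2$ of size $(N-1)\sqrt Nf_0$. Theorem \ref{main} shows that no such increase is necessary.
\end{remark}

\section{Distributed average tracking with adaptive coupling strengths}

To avoid using $\lambda_2$, $N$ and $f_0$ in the design, \cite{ZDL} replaces $c_1$ and $c_2$ in (\ref{filter}) by edge gains $\alpha_{ij}(t)$ and $\beta_{ij}(t)$ governed by
\begin{equation}\label{laws}
\dot\alpha_{ij}=\mu\big(-\vartheta\alpha_{ij}+\|z_{ij}\|^2\big),\qquad
\dot\beta_{ij}=\nu\big(-\chi\beta_{ij}+z_{ij}^Th(z_{ij})\big).
\end{equation}
Here $\mu,\nu,\vartheta,\chi>0$, $\alpha_{ij}(0)=\alpha_{ji}(0)$ and $\beta_{ij}(0)=\beta_{ji}(0)$. The choice $\Gamma=PBB^TP=K^TK$ of \cite{ZDL} has been substituted in (\ref{laws}).

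For the analysis, fix constants $\overline\alpha\geq1/(2\lambda_2)$, $\overline\beta\geq Nf_0/2$ and $0<\delta\leq\min\{\gamma,\mu\vartheta,\nu\chi\}$. Put $\widetilde\alpha_{ij}=\alpha_{ij}-\overline\alpha$, $\widetilde\beta_{ij}=\beta_{ij}-\overline\beta$, and
\begin{equation*}
V_2=V_1+\sum_{\mathcal{E}}\Big(\frac{\widetilde\alpha_{ij}^2}{\mu}+\frac{\widetilde\beta_{ij}^2}{\nu}\Big),\qquad
C=|\mathcal{E}|\big(\vartheta\overline\alpha^2+\chi\overline\beta^2\big),\qquad b=2\overline\beta\varepsilon|\mathcal{E}|.
\end{equation*}

\begin{theorem}\label{adaptive}
Let Assumption \ref{ass} hold, and let $K$ be given by step 1 of Algorithm \ref{design}. Then the solution of (\ref{signals}), (\ref{filter}) with the gains (\ref{laws}) exists for all $t\geq0$ and has the following properties.
\begin{enumerate}
\item For $0<\kappa<\min\{\delta,\varphi\}$,
\begin{equation}\label{ultimate}
V_2(t)\leq\frac C\delta+\Big(V_2(0)+\frac{b}{\delta-\kappa}\Big)e^{-\kappa t}.
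\end{equation}
In particular, the errors and the gains are uniformly ultimately bounded, and the distance from $(\xi,\widetilde\alpha,\widetilde\beta)$ to $\Omega_1=\{V_2<C/\delta\}$ tends to zero exponentially.
\item The mean-square error satisfies
\begin{equation}\label{mean}
\limsup_{T\to\infty}\frac1T\int_0^T\|\xi\|^2dt\leq\frac{C}{\gamma\lambda_{\min}(P)}.
\end{equation}
\end{enumerate}
\end{theorem}
\textbf{Proof}: The laws (\ref{laws}) keep the gains symmetric in $i$ and $j$. Thus (\ref{error}) holds with the flow
\begin{equation*}
w_{ij}=\big[\overline\alpha z_{ij}+\overline\beta h(z_{ij})+g_{ij}\big]+\widetilde\alpha_{ij}z_{ij}+\widetilde\beta_{ij}h(z_{ij}).
\end{equation*}
The derivation of (\ref{energy}) is valid for any flow, and the bracket satisfies (\ref{edge}) with $\overline\alpha,\overline\beta$ in place of $c_1,c_2$. Therefore
\begin{equation*}
\dot V_1\leq-\gamma V_1+be^{-\varphi t}-2\sum_{\mathcal{E}}\big(\widetilde\alpha_{ij}\|z_{ij}\|^2+\widetilde\beta_{ij}z_{ij}^Th(z_{ij})\big).
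\end{equation*}
By (\ref{laws}), the derivative of $V_2-V_1$ cancels the last sum and leaves $-2\sum_{\mathcal{E}}(\vartheta\widetilde\alpha_{ij}\alpha_{ij}+\chi\widetilde\beta_{ij}\beta_{ij})$. Since $2\widetilde\alpha_{ij}\alpha_{ij}=\widetilde\alpha_{ij}^2+\alpha_{ij}^2-\overline\alpha^2$, and likewise for $\beta_{ij}$,
\begin{equation}\label{energy2}
\dot V_2\leq-\gamma V_1-\sum_{\mathcal{E}}\big(\vartheta\widetilde\alpha_{ij}^2+\chi\widetilde\beta_{ij}^2\big)+C+be^{-\varphi t}.
\end{equation}
The right side is at most $-\delta(V_2-C/\delta)+be^{-\varphi t}$. The integration leading to (\ref{decay}), applied to $V_2-C/\delta$, gives (\ref{ultimate}) and hence global existence. The rest of statement 1) follows because $\sqrt{V_2}$ is a norm of $(\xi,\widetilde\alpha,\widetilde\beta)$. Finally, integrating (\ref{energy2}) gives $\gamma\int_0^TV_1\,dt\leq V_2(0)+CT+b/\varphi$, which implies (\ref{mean}). \hfill$\blacksquare$

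\begin{remark}\label{claim}
Statement 2) of \cite[Theorem 2]{ZDL} asserts that, if $\varrho=\max\{\mu\vartheta,\nu\chi\}<\gamma$, then $\xi$ converges to
\begin{equation*}
\Omega_2=\Big\{\xi:\|\xi\|^2\leq\frac{C}{(\gamma-\varrho)\lambda_{\min}(P)}\Big\}.
\end{equation*}
The argument there rests on the decrease of $V_2$ while $\xi\notin\Omega_2$. However, $V_2$ can grow while $\xi\in\Omega_2$, and Example \ref{burst} shows that the assertion fails. By (\ref{mean}), the bound does hold in mean square. Mean-square bounds and bursts of the error are both well known for adaptive laws with leakage \cite{Ioannou}, \cite{Hsu}.
\end{remark}

\section{Examples}
Two scalar examples, worked out by hand, show the limits of the two theorems.

\begin{example}
For even $N$, the constant $Nf_0/2$ in Algorithm \ref{design} cannot be lowered without further information on the graph. The obstruction is a sparse cut, the quantity that also governs the gain in \cite{Cor1} and \cite{Cor2}. Let $\mathcal{G}$ be the path $1,\dots,N$ with $N=2m$, and take $A=0$, $B=Q=P=1$. Let $f_i=f_0$ for $i\leq m$ and $f_i=-f_0$ for $i>m$. For $c_1\geq0$ and $0\leq c_2<Nf_0/2$, the bound $|h|\leq1$ gives
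\begin{equation*}
\frac{d}{dt}\sum_{i\leq m}\xi_i=\frac{Nf_0}{2}+c_1z_{m,m+1}+c_2h(z_{m,m+1})\geq\frac{Nf_0}{2}-c_2-c_1|z_{m,m+1}|.
\end{equation*}
If $\xi$ tended to zero, the right side would have a positive limit and $\sum_{i\leq m}\xi_i$ would diverge. Hence tracking fails.
\end{example}

\begin{example}\label{burst}
Take two adjacent agents with $A=-1$, $B=1$, $Q=3$ and $f_0=1$, so that $P=1$, $K=-1$, $\gamma=3$ and $\lambda_2=2$. Let $\mu=\nu=1$ and $\vartheta=\chi=\sigma\in(0,1/2]$, and let all initial values be zero. Put $t_k=\pi k^2$ for $k\geq1$. The inputs are $f_1=-f_2=f$, where $f(t)=\sin(t-t_k)$ on each interval $I_k=[t_k,t_k+\pi]$ and $f=0$ elsewhere. With $d=x_1-x_2$, $\alpha=\alpha_{12}$ and $\beta=\beta_{12}$, we have $\|\xi\|^2=d^2/2$ and
\begin{equation}\label{two}
\dot d=-d-2\alpha d-2\beta h(d)+2f,\qquad \dot\alpha=-\sigma\alpha+d^2,\qquad\dot\beta=-\sigma\beta+d\,h(d).
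\end{equation}
In particular $\alpha,\beta\geq0$. The function $W=d^2/2+\alpha^2+\beta^2$ satisfies
\begin{equation*}
\dot W=-d^2+2df-2\sigma(\alpha^2+\beta^2)\leq-2\sigma W+2f^2.
\end{equation*}
Thus $W\leq1/\sigma$ throughout. As $f$ vanishes for a time $2\pi k$ before $t_{k+1}$, we get $W(t_{k+1})\leq e^{-4\pi\sigma k}/\sigma\to0$. In other words, the gains are forgotten between pulses.

Suppose that $k$ is large and $|d|\leq0.1$ on $I_k$. Then $\dot\alpha\leq0.01$ and $\dot\beta\leq0.1$ there, so $\alpha\leq0.1$ and $\beta\leq0.4$ on $I_k$. Integrating the first equation of (\ref{two}) gives
\begin{equation*}
4=\int_{I_k}2f\,dt\leq0.2+\pi(0.1+0.02+0.8)<3.1,
\end{equation*}
a contradiction. Hence $\limsup_{t\to\infty}\|\xi\|^2\geq0.005$ for every $\sigma\in(0,1/2]$.

On the other hand, $\varrho=\sigma<\gamma$, and the squared radius of $\Omega_2$ is $\sigma(\overline\alpha^2+\overline\beta^2)/(3-\sigma)$, which tends to zero with $\sigma$. For $\sigma=0.01$ and the values $\overline\alpha=1/4$, $\overline\beta=1$ admitted in \cite{ZDL}, it is below $0.0036$. So $\xi$ does not converge to $\Omega_2$.
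\end{example}

\section{Conclusions}
On a connected undirected graph, the deviations of bounded reference inputs from their average are the net outflows of a flow of size at most $Nf_0/2$. With this observation, the static tracking theorem of \cite{ZDL} follows from one edge inequality and one Lyapunov computation, under a gain condition that includes the original one. The same two steps give ultimate boundedness and a mean-square error bound for the adaptive filter.

\end{document}
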